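# VARIANCE REDUCTION WITHOUT LEARNING: THE SHARP REACH OF UNBIASED SEMI-VALUE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shapley values and other semi-values are usually estimated from randomly sampled coalitions. SLICE reduces the variance of this estimate without bias by using predictable control variates, which are learned from earlier samples. We ask how much predictability gives up: can an unbiased estimator cancel a part of the utility that it has too few samples to learn? It can, and we determine by how much. Consider $T$ independent queries, utilities with $B$ bits of precision, and a worst-case error within a constant factor of plain Monte Carlo. We prove that every such unbiased estimator yields a learner that matches its variance reduction on every game, up to any fixed additive error, from $O(T^{3/2}\sqrt{\min(B,T)})$ queries. We then construct CLASH, an unbiased estimator showing that this order is optimal. Its worst-case mean squared error is asymptotically that of plain Monte Carlo. Yet it is exact on games where predictable control variates gain nothing at any budget of smaller order. The critical exponent is thus $3/2$ at fixed precision and $2$ for real-valued utilities.

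## 1 INTRODUCTION

A semi-value (Dubey et al., 1981) scores each of $n$ players by averaging its marginal contributions to a utility function $U$. The average involves exponentially many coalitions, so it is estimated by sampling. Progress is largely measured by the fraction of the Monte Carlo variance that an estimator removes.

Earlier work approaches this fraction from two sides. The first builds control variates. ADALINA subtracts a constant (Li et al., 2026), SLICE adds size-wise mean and linear terms (Anonymous, 2027), and regression adjustment subtracts a fitted surrogate (Witter et al., 2025; Liu et al., 2026). The second proves lower bounds, for independent outcomes (Godambe & Joshi, 1965) or in a local minimax sense for rich outcome classes (Mou et al., 2022). Both sides suggest that an estimator can remove only what it can predict (Section F).

SLICE builds this principle into its design. It obtains finite-sample unbiasedness by determining each control before the next coalition is drawn. This condition is sufficient, but nothing in its analysis says what an unbiased estimator could gain by violating it.

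We show that the gain is polynomial and find its order. The mechanism is that an unbiased estimator can *test* for structure that it cannot *learn*. Our contributions are:

- We construct CLASH (Collision-based, Leave-two-out, Alarm-Switched Horvitz–Thompson estimator). It is unbiased at every budget, and we bound its excess error over plain Monte Carlo on every game (Theorems 5.1 and 5.2).
- With $T$ queries, CLASH is exact on games where predictable estimators gain nothing from $o(T^{3/2}\sqrt{\min(B,T)})$ queries (Theorem 5.3).
- We prove a matching converse for every semi-value and every unbiased estimator of worst-case Monte Carlo order. It holds game by game, with leading constant one, and assumes no noise or model (Theorem 5.4).
- As an application, unbiasedness raises the number of random queries for monotone games from $O(\log n)$ to $\Omega(n/\log n)$ (Corollary 6.1).

## 2 PRELIMINARIES

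### 2.1 Semi-values and sampling

We use the sampling scheme of Li et al. (2026), which SLICE also uses. A size $s\in\{1,\dots,n-1\}$ is drawn from their distribution $q^\star$, and then a uniform coalition $S$ of that size. Let $q_S$ be the probability of $S$ and let $\mathcal X$ be the support of $q$. Apart from a boundary term computed from $U(\emptyset)$ and $U([n])$, the semi-value is

$$\phi(U)=\sum_{S\in\mathcal X}q_S\,U(S)\,z_S,\qquad \|z_S\|_2=Z:=\sqrt{nD^\star},\tag{1}$$

with known vectors $z_S\in\mathbb R^n$ and a known scalar $D^\star$. We treat the two boundary utilities as fixed and known, and identify a game with a function on $\mathcal X$.

For the Banzhaf value, $q$ is uniform. For the Shapley value,

$$q^\star_s=\frac{1}{\sqrt{D^\star s(n-s)}}\ \ge\ \frac{2}{\pi n},\qquad \sqrt{D^\star}=\sum_{s=1}^{n-1}\frac1{\sqrt{s(n-s)}}\in[1,\pi].\tag{2}$$

In both cases $q_{S^c}=q_S$ and $z_{S^c}=-z_S$.

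Utilities take values in a set $\mathcal Y\subseteq[-1,1]$. Its *precision* is $B=\log_2|\mathcal Y|\in[1,\infty]$.

### 2.2 Estimators and learners

A *query* returns $\omega_t=(S_t,y_t)$, where $S_t\sim q$ independently and $y_t=U(S_t)$. An *estimator* $F$ is any randomized function of $T\ge2$ queries. It is *unbiased* if $\mathbb EF=\phi(U)$ for every $\mathcal Y$-valued game. Its *variance factor* is

$$v_F(U):=\frac{T}{Z^2}\,\mathbb E\|F-\phi(U)\|_2^2 .$$

Plain Monte Carlo, $\widehat\phi^{\rm MC}=\frac1T\sum_ty_tz_{S_t}$, has $v_{\rm MC}\le1$. For $K\ge1$, we call $F$ *$K$-safe* if $v_F(U)\le K$ for every $\mathcal Y$-valued game. SLICE with clipping level $\bar\beta$ is $(3+8\bar\beta)^2$-safe, by its Proposition 5.3.

A *learner* maps $N$ queries to a function $\widehat U:\mathcal X\to\mathbb R$. Its error is $\operatorname{err}(U):=\mathbb E\|\widehat U-U\|_q^2$, where $\|\cdot\|_q$ is the norm of $L^2(q)$.

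### 2.3 Predictability

An estimator is *predictable* if it has the form

$$\sum_{t}a_t\big(y_tz_{S_t}-W_t(S_t)\big).\tag{3}$$

Here the weights $a_t$ are deterministic and sum to one. Each $W_t:\mathcal X\to\mathbb R^n$ has mean zero under $q$ and is determined by the queries before time $t$. This class contains SLICE and allows arbitrary controls and unlimited computation.

## 3 MOTIVATIONS

**Learning gives variance reduction.** Given a budget $T'>N$, spend $N$ queries on a learner. Then estimate $\phi(U-\widehat U)$ by plain Monte Carlo and add $\phi(\widehat U)$. This estimator is predictable and satisfies

$$v(U)\le \frac{T'}{T'-N}\operatorname{err}(U).\tag{4}$$

Our question is whether this implication can be reversed, and with what $N$.

**Collisions.** Split the coalitions into $L$ cells of equal mass, on each of which $z_S$ has mean zero. If $U$ is constant on cells, then $\phi(U)=0$. SLICE's size-wise mean has this form for the Shapley value. Learning the constants takes about $L$ queries. Subtracting two utilities from the same cell cancels the constant immediately, and $T$ queries contain about $m=T^2/L$ such pairs.

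**A heuristic for the exponent.** An estimator based on these pairs has mean squared error of order $Z^2/m$ on a generic game, which is safe only if $L\lesssim T$. However, one unequal pair already proves that the game is not constant on cells. If we switch to plain Monte Carlo at that point, the pairs contribute an error of order $Z/m$ in norm. This is negligible next to $Z/\sqrt T$ when $L\ll T^{3/2}$. Utilities with more bits allow more consistency checks and an earlier switch. Section 4 makes the switch without introducing bias.

## 4 METHOD

### 4.1 Cells and alarms

**Definition 4.1 (Alarm system).** *An alarm system with parameters $L\ge L_0$ and $c\in(0,1]$ consists of:*

1. *A partition of $\mathcal X$ into cells $\mathcal C$, each with $q(\mathcal C)\ge1/L$ and $\sum_{S\in\mathcal C}q_Sz_S=0$. Two queries* conflict *if they share a cell and have different utilities.*
2. *A grouping of the cells into blocks, each of mass at least $1/L_0$.*
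3. *A symmetric relation, called an* alarm, *between queries in the same block. Every conflict is an alarm.*

*Draw $S\sim q$. Independently given $S$, draw $S'$ from $q$ conditioned on the cell of $S$, and $S''$ from $q$ conditioned on its block. For every game we require*

$$\rho_0:=\mathbb P(S,S''\text{ raise an alarm})\ \ge\ c\rho,\qquad\text{where }\rho:=\mathbb P(S,S'\text{ conflict}).\tag{5}$$

In a *basic* system, blocks are single cells and the only alarms are conflicts. Then $L_0=L$ and $c=1$.

### 4.2 The CLASH estimator

Each pair $t<r$ provides two estimates of $\phi(U)$:

$$A_{tr}:=\sum_{\mathcal C}\frac{\mathbf 1\{S_t,S_r\in\mathcal C\}}{2q(\mathcal C)}(y_t-y_r)(z_{S_t}-z_{S_r}),\qquad A'_{tr}:=\frac{y_tz_{S_t}+y_rz_{S_r}}2 .$$

The other $T-2$ queries choose between them.

> **Algorithm 1 (CLASH)**
>
> **Require:** an alarm system and a budget $T$.
>
> 1. Draw $T$ queries and find all pairs that raise an alarm.
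> 2. For each $t<r$, set $G_{tr}=1$ if no alarm remains after deleting queries $t$ and $r$. Otherwise set $G_{tr}=0$.
> 3. Return $\widehat\phi^{\rm CLASH}=\binom T2^{-1}\sum_{t<r}\big[G_{tr}A_{tr}+(1-G_{tr})A'_{tr}\big]$.

The gate $G_{tr}$ uses later queries as well as earlier ones. All gates can be read off the degrees of the alarm graph, so the algorithm needs $O(T^2)$ alarm tests and $O(T^2+Tn)$ arithmetic operations.

## 5 THEORY

### 5.1 Unbiasedness and safety

**Theorem 5.1 (Unbiasedness and exactness).** *CLASH is unbiased for every real-valued game and every $T\ge2$. If no two queries to $U$ can raise an alarm, it returns $\phi(U)=0$ with probability one.*

**Theorem 5.2 (Excess error).** *For $T\ge12$ and every game with $|U|\le1$,*

$$\sqrt{v_{\rm CLASH}(U)}\ \le\ \sqrt{v_{\rm MC}(U)}+\frac{120}{c}\sqrt{\frac{(L+T)(L_0+T)}{T^3}} .$$

### 5.2 Variance reduction without learning

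**Theorem 5.3 (Separation).** *Consider the Shapley or Banzhaf value as $n\to\infty$. Let $T,B,N$ be positive integers depending on $n$, with $T\to\infty$, $\log T=o(n)$ and*

$$N=o\big(T^{3/2}\sqrt{\min(B,T)}\big).$$

*There are an alarm system, a set $\mathcal Y$ of precision at most $B$, and a distribution $\Pi$ over $\mathcal Y$-valued games such that:*

1. *CLASH with $T$ queries satisfies $\sup_{|U|\le1}v_{\rm CLASH}(U)\le1+o(1)$.*
2. *It has zero error on every game in the support of $\Pi$.*
3. *Every learner with $N$ queries has $\mathbb E_\Pi\operatorname{err}(U)\ge1-o(1)$.*
4. *Every predictable estimator with at most $N$ queries has $\mathbb E_\Pi\,v(U)\ge1-o(1)$.*

In particular, at equal budgets and on $\pm1$-valued games, CLASH can remove all of the variance while predictable controls remove a vanishing fraction of it.

### 5.3 A matching converse

**Theorem 5.4 (From estimators to learners).** *There is a universal constant $C_0$ with the following property. Let $F$ be an unbiased, $K$-safe estimator of any semi-value, using $T$ queries on utilities of precision $B$. For every $\epsilon\in(0,1)$ there is a learner with*

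$$N\le C_0\,K^2\epsilon^{-4}\,T^{3/2}\sqrt{\min(B,T)}$$

*queries such that $\operatorname{err}(U)\le v_F(U)+\epsilon$ for every $\mathcal Y$-valued game $U$.*

Inserting this learner into Equation (4) gives:

**Corollary 5.5 (When predictable controls catch up).** *At every budget $T'\ge N\big(1+(K+1)/\epsilon\big)$, one predictable estimator satisfies $v(U)\le v_F(U)+2\epsilon$ for all $\mathcal Y$-valued games simultaneously.*

Theorem 5.3 and Corollary 5.5 answer our question. Fix $K>1$ and an additive tolerance below one. In the worst case over $F$ and $\mathcal Y$, the budget at which predictable control variates match the variance factor of $F$ is

$$\Theta\big(T^{3/2}\sqrt{\min(B,T)}\big).$$

**Remark 5.6 (Safety and independence are needed).** Take the Banzhaf value and the games with $U(S)=U(S^c)$, which require exponentially many queries to learn. CLASH with complementary pairs as cells is unbiased and exact on these games, so safety cannot be dropped. Paired sampling (Covert & Lee, 2021) is also exact on them and is $2$-safe, so independence of the queries cannot be dropped.

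## 6 APPLICATIONS

**Size-wise means.** For the Shapley value, coalition sizes are valid cells, with $L=\pi n/2$ by Equation (2). CLASH is then exact on all games that depend only on $|S|$. Its worst-case excess vanishes once $T\gg n^{2/3}$, even if most sizes have never been sampled.

**Interactions.** For the Banzhaf value and $1\le d<n$, group coalitions by $S\cap[d]$ up to complementation in $[d]$. This allows $L=2^d$. CLASH is exact on every sum of even-order Walsh characters of these $d$ players, with vanishing worst-case excess whenever $2^d=o(T^{3/2})$.

**Monotone games.** Theorem 5.4 turns lower bounds for learning into lower bounds for unbiased estimation.

**Corollary 6.1 (The price of unbiasedness).** *Consider the Shapley value with $\mathcal Y=\{0,1\}$, $U(\emptyset)=0$ and $U([n])=1$. There is a universal $C_1$ such that, if $C_1\log(KT)\le n$, every unbiased $K$-safe estimator has mean squared error at least*

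$$\frac{n}{40\,C_1T\log(KT)}$$

*on some monotone game. A biased estimator attains mean squared error $\epsilon^2$ on all monotone games from $O(\epsilon^{-4}\log(n/\epsilon))$ queries.*

At constant accuracy, the comparison is $\Omega(n/\log n)$ against $O(\log n)$ queries, even if $K$ is polynomial in $n$.

## 7 CONCLUSION

Predictability is a real restriction on unbiased semi-value estimation. With $T$ random queries and no asymptotic loss in the worst case, an unbiased estimator can cancel structure that takes almost $T^{3/2}$ queries to learn, or almost $T^2$ at unlimited precision. No safe unbiased estimator reaches beyond these orders.

## A Auxiliary Identities

Fix an unbiased, $K$-safe estimator $F$. A *kernel* $\kappa$ assigns to each $S$ a finitely supported distribution $\kappa_S$ on $\mathcal Y$, with mean $\bar\kappa(S)$. A *$\kappa$-sample* is a pair $(S,y)$ with $S\sim q$ and $y\sim\kappa_S$.

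### A.1 Extension to kernels

Given any $\omega_1,\dots,\omega_T\in\mathcal X\times\mathcal Y$, permute them uniformly, give each repeated coalition the label of its first occurrence, and apply $F$. Let $\bar F(\omega_1,\dots,\omega_T)$ be the expected output. This is a symmetric function.

On independent $\kappa$-samples, the relabeled data have the law of $T$ queries to a random game $V$ with independent values $V(S)\sim\kappa_S$. Unbiasedness, Jensen's inequality and the law of total variance give

$$\mathbb E_\kappa\bar F=\phi(\bar\kappa),\qquad \sigma^2(\kappa):=\frac T{Z^2}\mathbb E_\kappa\|\bar F-\phi(\bar\kappa)\|^2\le \mathbb E\,v_F(V)+T\sum_Sq_S^2\operatorname{Var}(\kappa_S).\tag{6}$$

We use the orthogonal decomposition of Hoeffding (1948):

$$\bar F-\phi(\bar\kappa)=\sum_{\emptyset\ne I\subseteq[T]}\psi_{|I|}(\omega_I).$$

Each $\psi_k$ is symmetric and has mean zero in each argument. It is defined on all of $(\mathcal X\times\mathcal Y)^k$ by the usual inclusion–exclusion formula. In particular, $\psi_1(\omega)=\mathbb E_\kappa\bar F(\omega,\omega_2,\dots,\omega_T)-\phi(\bar\kappa)$. The numbers $e_k:=\binom Tk\mathbb E_\kappa\|\psi_k\|^2$ sum to $Z^2\sigma^2(\kappa)/T$.

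### A.2 The implied surrogate

**Lemma A.1.** *The quantity $h(S):=y-\frac T{Z^2}\langle z_S,\psi_1(S,y)\rangle$ does not depend on $y\in\mathcal Y$, and $\mathbb E_\kappa(y-h(S))^2\le\sigma^2(\kappa)$.*

*Proof.* For one coalition $S$, replace $\kappa_S$ by $(1-\lambda)\kappa_S+\lambda\delta_y$. Both sides of the identity $\mathbb E_\kappa\bar F=\phi(\bar\kappa)$ become polynomials in $\lambda$. Their derivatives at zero give

$$Tq_S\Big(\psi_1(S,y)-\int\psi_1(S,\cdot)\,d\kappa_S\Big)=q_S\,(y-\bar\kappa(S))\,z_S .$$

Hence $T\psi_1(S,y)-yz_S$ does not depend on $y$, which proves the first claim. By Cauchy–Schwarz, $\mathbb E_\kappa(y-h(S))^2\le T^2\mathbb E_\kappa\|\psi_1\|^2/Z^2=Te_1/Z^2\le\sigma^2(\kappa)$. ∎

### A.3 Recovering the surrogate

**Lemma A.2.** *Let $\kappa_S=(1-\eta)\delta_{U(S)}+\eta\nu_S$, where $\eta\in(0,1]$ and the kernel $\nu$ are known. From $M\ge2T$ queries to $U$ one can compute $\widehat h$ with*

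$$\mathbb E\widehat h=h,\qquad \mathbb E\|\widehat h-h\|_q^2\le\frac{3T}{\eta M}\,\sigma^2(\kappa).$$

*Proof.* Independently replace each label, with probability $\eta$, by a draw from $\nu_{S_t}$. This produces $\kappa$-samples $\omega_1,\dots,\omega_M$. With averages taken over subsets $I\subseteq[M]$, put

$$\widehat\psi(\omega)=\operatorname*{avg}_{|I|=T-1}\bar F(\omega,\omega_I)-\operatorname*{avg}_{|I|=T}\bar F(\omega_I),\qquad \widehat h(S)=\int\Big(y-\frac T{Z^2}\langle z_S,\widehat\psi(S,y)\rangle\Big)d\nu_S(y).$$

Then $\mathbb E\widehat\psi=\psi_1$, so $\mathbb E\widehat h=h$.

Let $\omega_0$ be a fresh $\kappa$-sample, and expand $\widehat\psi(\omega_0)-\psi_1(\omega_0)$ into Hoeffding components. For $I\subseteq[M]$ of size $k\ge1$, the term $\psi_k(\omega_I)$ has coefficient $-\binom{T-1}{k-1}/\binom Mk$, and $\psi_{k+1}(\omega_0,\omega_I)$ has coefficient $\binom{T-1}k/\binom Mk$. These terms are orthogonal. Using $\binom{T-1}{k-1}=\frac kT\binom Tk$, $\binom Tk/\binom Mk\le(T/M)^k$ and $T/M\le\frac12$, we obtain

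$$\mathbb E\|\widehat\psi(\omega_0)-\psi_1(\omega_0)\|^2\le\sum_{k\ge1}\Big(\frac TM\Big)^k\frac{ke_k+(k+1)e_{k+1}}T\le\frac3M\sum_ke_k .$$

Since $\kappa_S\ge\eta\nu_S$, taking $\omega_0$ to be a $\nu$-sample instead multiplies this bound by at most $1/\eta$. Jensen's inequality and Cauchy–Schwarz then bound $\mathbb E\|\widehat h-h\|_q^2$ by $\frac{T^2}{Z^2}\cdot\frac{3}{\eta M}\sum_ke_k$, as claimed. ∎

## B Unbiasedness and Safety

### B.1 Proof of Theorem 5.1

Because $z_S$ has mean zero on each cell,

$$\mathbb EA_{tr}=\sum_{\mathcal C}q(\mathcal C)\operatorname{Cov}\big(U(S),z_S\mid S\in\mathcal C\big)=\phi(U)=\mathbb EA'_{tr}.$$

The gate $G_{tr}$ is independent of queries $t$ and $r$, so every summand in Algorithm 1 has mean $\phi(U)$. If alarms are impossible, every $G_{tr}$ is one and every $A_{tr}$ is zero. The output is then zero, and so is its mean $\phi(U)$. ∎

### B.2 Proof of Theorem 5.2

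Write $\phi=\phi(U)$, $\theta=24(L+T)/T^2$ and $\theta_0=24(L_0+T)/T^2$.

Let $w_{tr}$ be the indicator of a conflict divided by the mass of the common cell. Let $w^0_{tr}$ be the indicator of an alarm divided by the mass of the common block. Since $w_{12}\le L$ and $\mathbb E[w_{13}\mid S_1]\le1$,

$$\mathbb Ew_{12}=\rho,\qquad\mathbb Ew_{12}^2\le L\rho,\qquad\mathbb Ew_{12}w_{13}\le\rho.\tag{7}$$

The same holds for $w^0$ with $\rho_0$ and $L_0$. Also $\|A_{tr}\|\le2Zw_{tr}$, so $\|\phi\|\le2Z\rho$.

**The probability of no alarm.** Let $\gamma$ be the probability that $T-3$ queries raise no alarm. Put $m=\lfloor(T-3)/2\rfloor$, so that $m\ge T/3$ and $m-1\ge T/4$. The average of $w^0$ over all pairs among $m$ queries has mean $\rho_0$. By Equation (7), its variance is at most

$$\rho_0\Big(\frac{2L_0}{m(m-1)}+\frac4m\Big)\le\rho_0\theta_0 .$$

By Chebyshev's inequality, this average vanishes with probability at most $\min(1,\theta_0/\rho_0)$. Using two disjoint groups of $m$ queries gives $\gamma\le\min(1,\theta_0/\rho_0)^2$. With Equation (5),

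$$\gamma\rho\le\theta_0/c,\qquad\gamma\rho^2\le\theta_0^2/c^2.\tag{8}$$

**Error decomposition.** Let $G$ indicate that the whole sample raises no alarm. With averages over $t<r$,

$$\widehat\phi^{\rm CLASH}-\phi=(1-G)(\widehat\phi^{\rm MC}-\phi)+\underbrace{\operatorname{avg}G_{tr}A_{tr}}_{E_1}-\underbrace{\phi\operatorname{avg}G_{tr}}_{E_2}+\underbrace{\operatorname{avg}(G-G_{tr})(A'_{tr}-\phi)}_{E_3}.$$

For $E_1$, expand $(\operatorname{avg}G_{tr}w_{tr})^2$. Two disjoint pairs contribute zero, because a conflict in one closes the gate of the other. Equal or overlapping pairs involve at most three queries, and their gates require that the other $T-3$ raise no alarm. Independence and Equations (7) and (8) give

$$\mathbb E\|E_1\|^2\le4Z^2\gamma\rho\Big(\frac{2L}{T(T-1)}+\frac4T\Big)\le\frac{4Z^2\theta\theta_0}c .$$

For $E_2$, we have $\mathbb EG_{tr}\le\gamma$, so $\mathbb E\|E_2\|^2\le4Z^2\rho^2\gamma\le4Z^2\theta_0^2/c^2$.

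For $E_3$, a nonzero term requires $G=0$ and $G_{tr}=1$. Fix one pair that raises an alarm. Then $\{t,r\}$ must intersect it, which leaves at most $2T-3$ choices. Hence $\|E_3\|\le8Z/T$.

Since $8/T\le\theta_0\le\theta$ and $c\le1$, the $L^2$ norms of $E_1,E_2,E_3$ sum to at most $5Z\sqrt{\theta\theta_0}/c$. Minkowski's inequality completes the proof. ∎

## C Proof of Theorem 5.3

Let $k=\min(B,T)$. Choose $L$ with $N+T=o(L)$ and $L=o(T^{3/2}\sqrt k)$. Put $p=1$ if $k<80$ and $p=8k$ otherwise, and let $L_0=L/p$. Then

$$(L+T)(L_0+T)=o(T^3).\tag{9}$$

### C.1 Cells and blocks

Every union of complementary pairs $\{S,S^c\}$ satisfies $\sum q_Sz_S=0$. Call a pair *heavy* if its mass is at least $1/L$, and note that $\log L=o(n)$.

For the Banzhaf value there are eventually no heavy pairs. For the Shapley value, $\binom ns\ge2^{\min(s,n-s)}$ shows that a heavy pair has $\min(s,n-s)\le\log_2(2L)$. By Equation (2), these sizes have total mass $O(\sqrt{\log L/n})=o(1)$.

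Greedily group the other pairs into cells of mass in $[1/L,2/L)$, and group these cells into blocks of $p$. Merge the heavy pairs, all leftovers, and one complete block into a single *exceptional* cell, which forms its own block. Its mass is at least $p/L$ and at most $o(1)+4p/L=o(1)$. Call all other cells and blocks *regular*.

### C.2 Low precision

If $k<80$, use the basic alarm system and $\mathcal Y=\{-1,1\}$. Let $\Pi$ assign an independent fair sign to each cell. These games raise no alarms.

With probability at least $1-o(1)-2N/L$, a fresh coalition $S$ lies in a cell that none of $N$ earlier queries visited. Therefore

$$\mathbb E\operatorname{Var}\big(U(S)\mid S,\omega_1,\dots,\omega_N\big)\ge1-o(1).\tag{10}$$

### C.3 High precision

For $k\ge80$ we use the symmetric-matrix construction of Blom (1984). There are vectors $g_0,\dots,g_p\in\mathbb F_2^k$ such that:

- (i) any subfamily of at most $k/20$ vectors is linearly independent;
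- (ii) each nonzero $a\in\mathbb F_2^k$ satisfies $\langle a,g_j\rangle=1$ for at least $p/4$ indices $j\in[p]$.

To see this, choose the vectors uniformly. A union bound shows that (i) fails with probability at most $2^{-k}(180e)^{k/20}\le2^{-k/2}$. By Hoeffding's inequality and a union bound, (ii) fails with probability at most $2^ke^{-k}$. These bounds sum to less than one.

Choose an injection $\iota:\mathbb F_2^k\to[-1,1]$ with $(-1)^{\langle a,g_0\rangle}\iota(a)\ge1-1/T$, and let $\mathcal Y$ be its image. Number the cells of each regular block by $1,\dots,p$.

**Alarms.** All conflicts are alarms. In addition, two queries in cells $i,j$ of a regular block raise an alarm if either utility lies outside $\mathcal Y$. They also raise one if their respective utilities $\iota(a),\iota(b)$ satisfy $\langle a,g_j\rangle\ne\langle b,g_i\rangle$.

To verify Equation (5), suppose that $S$ and $S'$ conflict. If they lie in the exceptional cell, or one of their utilities is outside $\mathcal Y$, then $S''$ raises an alarm with at least one of them. Otherwise their utilities are $\iota(a)\ne\iota(a')$. By (ii), with probability at least $1/8$ the coalition $S''$ falls in a cell $j$ with $\langle a,g_j\rangle\ne\langle a',g_j\rangle$. It then again raises an alarm with at least one of them. The pairs $(S,S'')$ and $(S',S'')$ have the same law, so $2\rho_0\ge\rho/8$. We may take $c=1/16$.

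**Games.** For each regular block, draw an independent uniform symmetric matrix $P\in\mathbb F_2^{k\times k}$, and give cell $i$ the utility $\iota(Pg_i)$. Give the exceptional cell the utility $\iota(0)$. Since $\langle Pg_i,g_j\rangle=\langle Pg_j,g_i\rangle$, these games raise no alarms.

**Unpredictability.** A regular block receives at most $16kN/L=o(k)$ of the $N$ queries in expectation. With probability $1-o(1)$, a fresh $S$ therefore lies in an unvisited regular cell $i$ whose block has at most $k/40$ visited cells.

On this event, (i) shows that $g_0$, $g_i$ and the visited $g_j$ are linearly independent. Extend them to a basis. In that basis, the entries of the bilinear form $P$ on and above the diagonal are independent fair bits. The queries reveal only entries with a visited index, so $\langle Pg_i,g_0\rangle$ remains a fair bit. This bit determines the sign of $U(S)$, and $|U(S)|\ge1-1/T$. Equation (10) follows.

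### C.4 The four claims

Claim 1 follows from Theorem 5.2 and Equation (9). Claim 2 follows from Theorem 5.1, and Claim 3 from Equation (10).

For Claim 4, consider the estimator in Equation (3) with $T'\le N$ queries. For each $U$ in the support of $\Pi$ we have $\phi(U)=0$, so its summands are martingale differences. Its average mean squared error is therefore

$$\sum_ta_t^2\,\mathbb E\|y_tz_{S_t}-W_t(S_t)\|^2\ \ge\ Z^2\sum_ta_t^2\,\mathbb E\operatorname{Var}(y_t\mid S_t,\omega_1,\dots,\omega_{t-1}).$$

By Equation (10) and $\sum_ta_t^2\ge1/T'$, this is at least $(1-o(1))Z^2/T'$. ∎

## D Proof of Theorem 5.4

Section D.1 gives a learner with $O(K^2\epsilon^{-2}T^2)$ queries. Section D.2 gives one with $O(K^2\epsilon^{-4}T^{3/2}\sqrt B)$ queries when $B$ is finite. The theorem follows by taking the better of the two.

### D.1 Arbitrary precision

Fix $y_0\in\mathcal Y$ and let $\nu_S=\delta_{y_0}$. Put $\lambda=\epsilon/(62K)$ and $\eta=\lambda/T$, and let $\kappa$ be as in Lemma A.2.

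Let $r_j$ be the value of $\frac T{Z^2}\mathbb E\|\bar F-\phi(U)\|^2$ when exactly $j$ of the $T$ labels are replaced by $y_0$. Then $r_0\le v_F(U)$. Let $b_j(\eta)$ denote the $\mathrm{Binomial}(T,\eta)$ probabilities.

At replacement rate $1/T$, each label has variance at most $4/T$ given its coalition, and the mean of $\bar F$ moves by at most $2Z/T$. Equation (6) gives

$$\sum_jb_j(1/T)\,r_j\le K+4+4/T\le7K .$$

For $j\ge1$, we have $b_j(\eta)/b_j(1/T)\le\lambda(1-1/T)^{-(T-1)}\le e\lambda$. Hence

$$\sigma^2(\kappa)\le\sum_jb_j(\eta)\,r_j\le v_F(U)+20\lambda K .$$

Lemma A.1 gives $(1-\eta)\|h-U\|_q^2\le\sigma^2(\kappa)$. Output the function $\widehat h$ of Lemma A.2 with $M=\lceil3T^2/\lambda^2\rceil$. Then

$$\operatorname{err}(U)\le\Big(\frac1{1-\eta}+\lambda\Big)\sigma^2(\kappa)\le(1+2\lambda)\big(v_F(U)+20\lambda K\big)\le v_F(U)+\epsilon .$$

### D.2 Finite precision

Section D.1 replaces fewer than one label per $T$ queries on average. To improve on it, we replace about $\sqrt{T/B}$ labels, drawing the replacements from a posterior so that $F$ can rarely detect them. All $O(\cdot)$ constants below are universal.

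For $\delta\in(0,\frac12]$, set

$$\eta=(TB)^{-1/2},\qquad M=\lceil T/(\eta\delta^2)\rceil,\qquad J=\lceil M/\delta^2\rceil,\qquad N=M+J .$$

Draw $U$ from an arbitrary prior on $\mathcal Y^{\mathcal X}$, and let $\bar v=\mathbb Ev_F(U)$. Let $\mathcal D_j$ consist of $j$ queries. For a fresh $S\sim q$, define

$$\tau_j^2=\mathbb E\operatorname{Var}(U(S)\mid S,\mathcal D_j)\le1,\qquad H_j=H(U(S)\mid S,\mathcal D_j)\le B,$$

with entropy measured in nats. Both sequences are non-increasing. We will prove

$$\tau_N^2\le\bar v+O(\sqrt K\delta).\tag{11}$$

**Step 1: Choosing a pilot size.** Summed over $M\le j<M+J$, the differences $H_j-H_{j+T}$ total at most $TB$, and the differences $\tau_j^2-\tau_{j+M}^2$ total at most $M$. Normalizing and adding these two sums shows that some $j$ in this range satisfies

$$H_j-H_{j+T}\le2TB/J,\qquad\tau_j^2-\tau_{j+M}^2\le2M/J\le2\delta^2.\tag{12}$$

Fix this $j$, and write $\mathcal D=\mathcal D_j$ and $\tau=\tau_j$. Let $\nu_S$ be the posterior law of $U(S)$ given $\mathcal D$, with mean $\mu(S)$. Put $\kappa_S=(1-\eta)\delta_{U(S)}+\eta\nu_S$, and let $h$ be the surrogate of Lemma A.1 for this kernel.

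If $S$ occurs in $\mathcal D$, then $\kappa_S$ is a point mass. Otherwise its variance is at most one. Equation (6) therefore gives

$$\mathbb E\sigma^2(\kappa)\le K+T\sum_Sq_S^2(1-q_S)^j\le K+T/j\le2K.\tag{13}$$

**Step 2: The surrogate explains little beyond the pilot.** Let $(S,y)$ be a $\kappa$-sample. Given $(\mathcal D,S)$, the label $y$ has law $\nu_S$, so $\mathbb E(y-\mu(S))^2=\tau^2$. Hence

$$\mathbb E(y-h(S))(y-\mu(S))=\tau^2-(1-\eta)\,\mathbb E\langle h-\mu,U-\mu\rangle_q .$$

Apply Lemma A.2 to $M$ further queries. By Equation (13), the resulting $\widehat h$ satisfies $\mathbb E\|\widehat h-h\|_q^2\le6K\delta^2$. Lemma A.1 and the triangle inequality also give $\mathbb E\|\widehat h-\mu\|_q^2=O(K)$.

Let $\mu'$ be the posterior mean of $U$ after all $j+M$ queries. The function $\widehat h$ depends only on these queries and independent randomness, so

$$\mathbb E\langle h-\mu,U-\mu\rangle_q=\mathbb E\langle h-\widehat h,U-\mu\rangle_q+\mathbb E\langle\widehat h-\mu,\mu'-\mu\rangle_q .$$

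By Equation (12), $\mathbb E\|\mu'-\mu\|_q^2=\tau_j^2-\tau_{j+M}^2\le2\delta^2$. Both terms on the right are thus $O(\sqrt K\delta)$ in absolute value, and

$$\mathbb E(y-h(S))(y-\mu(S))\ge\tau^2-O(\sqrt K\delta).\tag{14}$$

**Step 3: One correlation under two laws.** Given $(U,\mathcal D)$, draw $\omega_1,\dots,\omega_T$ as fresh queries under the law $\mathsf P$, and as independent $\kappa$-samples under the law $\mathsf Q$. Define

$$f=\frac{\sqrt T}Z\big(\bar F(\omega_1,\dots,\omega_T)-\phi(\mu)\big),\qquad g=\frac1{Z\sqrt T}\sum_t(y_t-\mu(S_t))z_{S_t}.$$

Both are functions of $(\mathcal D,\omega_1,\dots,\omega_T)$ alone. Put $d=\frac{\sqrt T}Z\phi(U-\mu)$. Given $(U,\mathcal D)$, both $f$ and $g$ have mean $d$ under $\mathsf P$, and mean $(1-\eta)d$ under $\mathsf Q$.

The posterior mean $\phi(\mu)$ is at least as accurate on average as plain Monte Carlo on $\mathcal D$. Thus $\mathbb E\|d\|^2\le T/j\le\delta^2$. With safety and Equation (13), this gives $\mathbb E\|f\|^2\le3K$ under both laws.

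Under $\mathsf P$, Cauchy–Schwarz gives

$$\mathbb E_{\mathsf P}\langle f,g\rangle=\mathbb E\|d\|^2+\mathbb E_{\mathsf P}\langle f-d,g-d\rangle\le\delta^2+\sqrt{\bar v}\,\tau.\tag{15}$$

Under $\mathsf Q$, only the first Hoeffding component of $\bar F$ correlates with $g$. Given $(U,\mathcal D)$, the expected inner product of the centered variables is therefore

$$\frac T{Z^2}\mathbb E_\kappa\big[\langle\psi_1(S,y),z_S\rangle(y-\mu(S))\big]=\mathbb E_\kappa(y-h(S))(y-\mu(S)).$$

The inner product of their means is nonnegative. Equation (14) yields

$$\mathbb E_{\mathsf Q}\langle f,g\rangle\ge\tau^2-O(\sqrt K\delta).\tag{16}$$

**Step 4: The two laws are close.** Now regard $\mathsf P$ and $\mathsf Q$ as laws of $(\mathcal D,\omega_1,\dots,\omega_T)$. The law $\mathsf Q$ is a mixture of laws $\mathsf Q_I$, where $I\subseteq[T]$ is the set of labels redrawn from $\nu$, and $\mathbb E|I|=\eta T$. By the chain rule for entropy,

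$$\mathrm{KL}(\mathsf P\|\mathsf Q_I)=|I|H_j-H_{\mathsf P}(y_I\mid y_{[T]\setminus I},S_1,\dots,S_T,\mathcal D)=\sum_{i=T-|I|}^{T-1}(H_j-H_{j+i}).$$

Convexity and Equation (12) give

$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le\eta T\cdot2TB/J\le2\eta^2TB\delta^4=2\delta^4.\tag{17}$$

**Step 5: Transferring the correlation.** Under either law, let $g^\circ=g-\mathbb E[g\mid U,\mathcal D]$. Conditionally, $g^\circ$ is $T^{-1/2}$ times a sum of $T$ independent centered vectors of norm at most $4$. Expanding the fourth moment gives $\mathbb E\|g^\circ\|^4\le3\cdot4^4$.

Let $\tilde g$ be the projection of $g$ onto the ball of radius $1/\delta$. Since $(x-1/\delta)_+\le\delta x^2/4$,

$$\|g-\tilde g\|\le\|d\|+\delta\|g^\circ\|^2/4 .$$

Replacing $g$ by $\tilde g$ therefore changes $\mathbb E\langle f,g\rangle$ by $O(\sqrt K\delta)$ under either law.

The variable $\xi=\langle f,\tilde g\rangle$ has $L^2$ norm at most $\sqrt{3K}/\delta$ under both laws. Use Cauchy–Schwarz, the Hellinger bound $\sum(\sqrt{\mathsf P}-\sqrt{\mathsf Q})^2\le\mathrm{KL}(\mathsf P\|\mathsf Q)$, and Equation (17):

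$$|\mathbb E_{\mathsf P}\xi-\mathbb E_{\mathsf Q}\xi|\le\sqrt{\mathrm{KL}(\mathsf P\|\mathsf Q)}\,\big(\|\xi\|_{L^2(\mathsf P)}+\|\xi\|_{L^2(\mathsf Q)}\big)=O(\sqrt K\delta).$$

Equations (15) and (16) now give $\tau^2\le\sqrt{\bar v}\,\tau+O(\sqrt K\delta)$. Since $\sqrt{\bar v}\,\tau\le(\bar v+\tau^2)/2$ and $\tau_N\le\tau$, Equation (11) follows.

**Step 6: Removing the prior.** Take $\delta$ to be a sufficiently small universal multiple of $\epsilon/\sqrt K$. Then $N=O(K^2\epsilon^{-4}T^{3/2}\sqrt B)$, independently of the prior. By Equation (11), for every prior the posterior-mean learner satisfies $\mathbb E[\operatorname{err}(U)-v_F(U)]\le\epsilon$.

Deterministic $N$-query learners with values in $[-1,1]$ form a compact convex subset of a finite-dimensional space, and so do the priors. The objective is continuous, convex in the learner and linear in the prior. The minimax theorem gives one learner with $\operatorname{err}(U)-v_F(U)\le\epsilon$ for every $U$. ∎

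## E Proof of Corollary 6.1

**Lower bound.** Let $k$ be even with $2\le k\le n$. Set $U(S)=0$ if $|S\cap[k]|<k/2$, and $U(S)=1$ if $|S\cap[k]|>k/2$. Give each remaining pattern $S\cap[k]$ an independent fair bit. Every resulting game is monotone.

If $|S|$ were uniform on $\{0,\dots,n\}$, then $|S\cap[k]|$ would be uniform on $\{0,\dots,k\}$. Sizes $0$ and $n$ never produce a middle pattern. By Equation (2), the middle patterns therefore have total $q$-mass at least $2/(\pi(k+1))$.

By symmetry, each middle pattern has mass at most $1/\binom k{k/2}$. If $N\le\frac12\binom k{k/2}$, it is missed by $N$ queries with probability at least $1/2$, and its value then has posterior variance $1/4$. Every $N$-query learner thus has average error at least $1/(4\pi(k+1))\ge1/(20k)$.

Apply Theorem 5.4 with $\epsilon=1/(40k)$. The condition $C_0K^2(40k)^4T^{3/2}\le\frac12\binom k{k/2}$ holds for some even $k\le C_1\log(KT)$. Some game in the family then has $v_F(U)\ge1/(40k)$. The bound follows from $Z^2\ge n$.

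**Upper bound.** This part is a standard sparse-estimation argument. By symmetry, each coordinate of $y_tz_{S_t}$ has second moment at most $D^\star\le\pi^2$. Apply median-of-means to each coordinate and add the boundary term. With $O(\epsilon^{-4}\log(n/\epsilon))$ queries, the result is within $\epsilon^2/8$ of the Shapley value in $\ell_\infty$, except with probability $\epsilon^2/4$.

The Shapley value of a monotone game here lies in the probability simplex. Output an $\ell_\infty$-nearest point of that simplex. On the good event, the error has $\ell_\infty$ norm at most $\epsilon^2/4$ and $\ell_1$ norm at most $2$, so its squared $\ell_2$ norm is at most $\epsilon^2/2$. The bad event contributes at most $2\cdot\epsilon^2/4$. ∎

## F Extended Related Work

### F.1 Limits of variance reduction

Godambe & Joshi (1965) bound the average variance of design-unbiased estimators under independent outcomes. Robins & Ritov (1997) show that inverse-probability weighting cannot be improved uniformly without assumptions on the outcome model. The closest finite-sample result is that of Mou et al. (2022), whose local minimax bounds include a penalty when the outcome class is too rich for the sample size. Theorem 5.4 instead constrains the error at each deterministic game. Theorem 5.3 shows that the relevant learning budget is then polynomially larger than $T$.

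Liu et al. (2026) identify working surrogates for many existing semi-value estimators through a first-order expansion. We assume no such expansion. Hoeffding (1977) and Spiess (2025) give leave-one-out representations of unbiased estimators in related models. A representation of this kind does not by itself control the sample size needed to learn the outcome.

### F.2 Sources of the techniques

That testing can be cheaper than learning is a founding theme of property testing (Goldreich et al., 1998). Robins et al. (2008) and Kong & Valiant (2018) use U-statistics to estimate functionals of models too large to fit. Lemmas A.1 and A.2 apply the classical influence-function idea through Hoeffding's decomposition. The pilot selection in Section D.2 adapts the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). Logarithmic query bounds for sparse attributions appear in Lin et al. (2022).

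## G Limitations and Future Work

Our bounds match in $T$ and $B$, and we do not claim that their dependence on $K$ or $\epsilon$ is optimal. Corollary 5.5 compares variance factors at different budgets, so it is not an equal-budget dominance statement. The finite-precision learner comes from the minimax theorem and need not be efficient.

The separating games are constructed to attain the bound. They have zero interior semi-value, and at high precision they use the low-order bits of the utility. CLASH requires its cells in advance, tests exact equalities, and stores its sample. We have not evaluated it empirically. Whether the separation survives a linear-space constraint remains open.
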